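# THE NUMBER OF MULTIPLIERS FOR ε-OPTIMALITY IN REVERSE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* The $\varepsilon$-subdifferential criterion for minimizing a convex function $f$ under a reverse convex constraint $h(x)\ge0$ involves a union over all positive multipliers. We ask how many of them are needed at tolerance $\varepsilon$. Let $f$ be coercive with a positive definite Hessian, and let $h$ be any convex function growing no faster than $f$. For almost every right-hand side, the number is $(c+o(1))\log(1/\varepsilon)$, and we compute $c$ from the curvature of the Pareto front of the associated bicriteria problem. Where this curvature is negative, the duality gap left by $K$ multipliers decays at the exact geometric rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, for an explicit $\kappa$. For semialgebraic data, without smoothness, we determine all possible growth laws. They are $\varepsilon^{-r}$ ($0\le r\le1$), $\varepsilon^{-r}\log(1/\varepsilon)$ ($0\le r<1$) and $\log\log(1/\varepsilon)$, with $r$ rational. Each of them occurs in the plane.

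*Keywords.* Reverse convex optimization. $\varepsilon$-Subdifferentials. Multipliers. Duality gap. Semialgebraic functions.

## 1 Introduction

Reverse convex programs are among the basic models of global optimization (see e.g., [11, 20]). They have the form
$$\text{(ROP)}\qquad \operatorname*{Min}_{h(x)\ge0}\ f(x),$$
where $f$ and $h$ are convex. Further convex constraints can be absorbed in $f$ by allowing the value $+\infty$. The Lagrangian dual of (ROP) generally leaves a gap, so a single multiplier does not certify global optimality.

Global optimality can nevertheless be characterized. Criteria were given by Tuy [20], Hiriart-Urruty [12] and Tseveendorj [19], an exact dual by Lemaire [13], and conditions for general DC constraints in [3, 4]. El Maghri and Sellak [7] treated approximate solutions by way of the bicriteria problem of minimizing $(f,-h)$. For finite convex functions on $\mathbb R^n$, their Theorem 3 says that a point $\bar x$ with $h(\bar x)=0$ and $\inf f<f(\bar x)-\varepsilon$ is $\varepsilon$-optimal if and only if
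$$\forall\varepsilon'\ge0,\qquad \partial_{\varepsilon'}h(\bar x)\subseteq\bigcup_{\alpha>0}\partial_{\alpha\varepsilon+\varepsilon'}(\alpha f)(\bar x).\tag{1}$$
The case $\varepsilon=0$ is [12, Theorem 3.5].

Condition (1) closes the duality gap by letting $\alpha$ change with the subgradient. *How many values does $\alpha$ have to take?* For an exact solution $\bar x$, let $N(\varepsilon)$ be the least size of a set of multipliers, independent of $\varepsilon'$, to which the union in (1) can be restricted. The case $N=1$ is Lagrangian duality, which for quadratic data is the subject of the S-lemma [15]. We have found no study of $N$ beyond this case.

The closest ideas come from other settings. Finitely many multiplier vectors are used to aggregate constraints in generalized surrogate duality [14]. Replacing a free response by a list of $K$ responses is the finite adaptability of Bertsimas and Caramanis [1]. For the latter, Rezaei, Wei and Han [17] obtain an error $O(K^{-s/n})$ for $s$-Hölder data and an $n$-dimensional parameter. In (1) the parameter is an affine minorant of $h$. Our orders of growth do not deteriorate with its dimension, and our two main theorems give exact asymptotics for each individual problem.

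In this paper, we first turn the question into one about piercing intervals (Section 2) and derive bounds valid in any normed space (Section 3). The main result (Section 4) concerns smooth $f$ and possibly nonsmooth $h$. Let $V(t)$ be the optimal value under the constraint $h(x)\ge t$. At almost every level where $V''<0$, we prove that
$$N(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}},\qquad \kappa=1-\frac{b\,V''}{(V')^2},$$
where $b$ is the largest squared Newton decrement of $f$ on the solution set. At almost every level where $V''>0$, finitely many multipliers suffice even for $\varepsilon=0$. Section 5 gives the complete list of growth laws for semialgebraic problems.

## 2 A covering approach

Let $X$ be a real normed space, $f:X\to\mathbb R\cup\{+\infty\}$ convex, and $h:X\to\mathbb R$ convex and continuous. Put
$$V(t)=\inf_{h(x)\ge t}f(x),\qquad v=V(0),\qquad \Delta=v-\inf_X f.$$
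We assume throughout that $v$ and $\inf f$ are finite and that $\Delta>0$. **In all proofs we normalize $v=0$.** As $\varepsilon\downarrow0$, the symbol $\sim$ means that a ratio tends to $1$, and $\asymp$ that it stays between positive constants.

Let $\mathcal A$ be the set of continuous affine minorants of $h$. For $a\in\mathcal A$ and $\varepsilon\ge0$, the set
$$\Lambda_\varepsilon(a)=\{\lambda>0:\ \lambda a\le f-v+\varepsilon\ \text{ on }X\}$$
is an interval, closed in $(0,+\infty)$. An *$\varepsilon$-certificate* is a set of positive numbers that meets every $\Lambda_\varepsilon(a)$. We define $N(\varepsilon)$ as the least size of an $\varepsilon$-certificate, with $N(\varepsilon)=+\infty$ if there is no finite one. The next lemma shows that this agrees with the Introduction and also covers approximate solutions.

**Lemma 1.** *Let $\bar x\in\operatorname{dom}f$, $h(\bar x)=0$, $\varepsilon\ge f(\bar x)-v$ and $D\subseteq(0,+\infty)$. Then (1) holds with $\alpha$ restricted to $D$ if and only if $\{1/\alpha:\alpha\in D\}$ is an $(\varepsilon-f(\bar x)+v)$-certificate.*

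*Proof.* The members of $\mathcal A$ are the functions $a=\langle x^*,\cdot-\bar x\rangle-\varepsilon'$ with $\varepsilon'\ge0$ and $x^*\in\partial_{\varepsilon'}h(\bar x)$. The relation $x^*\in\partial_{\alpha\varepsilon+\varepsilon'}(\alpha f)(\bar x)$ means that $a\le\alpha(f-f(\bar x)+\varepsilon)$. $\square$

The number $N$ also governs the lower bounds
$$d_K=\sup_{\lambda_1,\dots,\lambda_K>0}\ \inf_{a\in\mathcal A}\ \max_{1\le i\le K}\ \inf_{x\in X}\big(f(x)-\lambda_i a(x)\big).$$
We have $d_K\le v$, because at each feasible $x$ some $a\in\mathcal A$ satisfies $a(x)=h(x)\ge0$. The first bound $d_1=\sup_{\lambda>0}\inf(f-\lambda h)$ is the Lagrangian one, while allowing all multipliers gives a dual of the kind studied in [13]. By the definitions,
$$v-d_K<\varepsilon\ \Longrightarrow\ N(\varepsilon)\le K\ \Longrightarrow\ v-d_K\le\varepsilon.\tag{2}$$

We shall use the hypothesis
$$(\mathcal H)\qquad \exists\ 0<\lambda_-<\lambda_+\ \text{ such that }\ f-v\ge\min(\lambda_-h,\lambda_+h)\ \text{ on }X.$$
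For an exact solution with $h(\bar x)=0$, it says that $\bar x$ is properly efficient for $(f,-h)$ in the sense of Geoffrion [10]. For finite coercive objectives, it only excludes problems that have no finite certificate.

**Lemma 2.** *Let $X=\mathbb R^n$ and let $f$ be finite and coercive. Then $(\mathcal H)$ is equivalent to*
$$\limsup_{\|x\|\to\infty}\ h(x)/f(x)<+\infty.\tag{3}$$
*If (3) fails, then $N(\varepsilon)=+\infty$ for all $\varepsilon\ge0$.*

*Proof.* Necessity: clearly $(\mathcal H)$ implies (3). So does a finite $\varepsilon$-certificate with least element $\lambda$, since it gives $\lambda h\le f+\varepsilon$ wherever $f\ge0$.

Sufficiency: let $x_0$ minimize $f$. We have $h<0$ on $\{f<0\}$, so $h(x_0)<0$ and $h\le0$ on the closure $\{f\le0\}$. Fix a ball containing $\{f\le0\}$ outside which $h\le Cf$. Write a point of this ball as $x=x_0+\tau(y-x_0)$, with $f(y)=0$ and $\tau\ge0$. Both functions are convex and Lipschitz on the ball. After increasing $C$, we therefore have
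$$\begin{array}{lll}h(x)\le(1-\tau)h(x_0),& f(x)\ge-C(1-\tau)&\text{if }\tau\le1,\\[2pt] h(x)\le C(\tau-1),& f(x)\ge(\tau-1)\Delta&\text{if }\tau\ge1.\end{array}$$
Thus $(\mathcal H)$ holds for small $\lambda_-$ and large $\lambda_+$. $\square$

Call a pair $0<p<q$ *$\varepsilon$-bad* if $\Lambda_\varepsilon(a)\subset(p,q)$ for some $a\in\mathcal A$. Badness can be seen on a single line of $X$.

**Lemma 3.** *Assume $(\mathcal H)$ and let $\varepsilon\ge0$.*

*(a) Every $\Lambda_\varepsilon(a)$ meets $[\lambda_-,\lambda_+]$. Hence a grid $\lambda_-=p_0<\dots<p_l=\lambda_+$ is an $\varepsilon$-certificate if no pair $(p_{i-1},p_i)$ is $\varepsilon$-bad.*

*(b) If $(p,q)$ is $\varepsilon$-bad, there are $y,d\in X$ and $t_1<0<t_2$ such that $h(y+td)\ge t$ for all $t$, and $w(t)=f(y+td)$ satisfies $w\ge V$ and*
$$w(t_1)+\varepsilon<pt_1,\qquad w(t_2)+\varepsilon<qt_2,\tag{4}$$
$$\varepsilon\le w(0)+\varepsilon<(q-p)\Delta/p.\tag{5}$$

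*Proof.* (a) Since $a\le h$, we have $f\ge\min(\lambda_-a,\lambda_+a)$. On $\operatorname{dom}f$, the ratio $f/a$ is therefore at most $\lambda_+$ where $a<0$, and at least $\lambda_-$ where $a>0$. Moreover, if $a(x_1)<0<a(x_2)$, then $f(x_1)/a(x_1)\le f(x_2)/a(x_2)$. This follows from convexity, since $f\ge0$ at the point of $[x_1,x_2]$ where $a$ vanishes. So some $\lambda\in[\lambda_-,\lambda_+]$ separates the two families of ratios, and $\lambda\in\Lambda_0(a)\subseteq\Lambda_\varepsilon(a)$.

(b) Take $\lambda\in\Lambda_\varepsilon(a)\subset(p,q)$. As $p,q\notin\Lambda_\varepsilon(a)$, there are $x_1,x_2$ with
$$\lambda a(x_1)\le f(x_1)+\varepsilon<p\,a(x_1),\qquad \lambda a(x_2)\le f(x_2)+\varepsilon<q\,a(x_2).$$
Then $t_1=a(x_1)<0<t_2=a(x_2)$. Parametrize the line through $x_1,x_2$ so that $a(y+td)=t$. This gives $h(y+td)\ge t$, hence $w\ge V$, and also (4). By convexity,
$$w(0)+\varepsilon<(q-p)\frac{|t_1|t_2}{|t_1|+t_2}<(q-p)|t_1|.$$
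Finally, $-\Delta\le w(t_1)<pt_1$ yields $|t_1|<\Delta/p$. $\square$

Part (a) proves the necessity of (1) under $(\mathcal H)$, so our arguments do not depend on [7]. Some hypothesis is needed when $f$ has extended values. For $f(x)=-\sqrt{-x}$ with domain $[-1,0]$ and $h(x)=x$, condition (1) fails at the solution $\bar x=0$ with $\varepsilon=0$.

## 3 An auxiliary result

For $\kappa>1$, put
$$\gamma(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The following bounds need neither smoothness nor finite dimension, and they allow additional convex constraints.

**Theorem 1.** *Assume $(\mathcal H)$ and let $\varepsilon>0$.*

*(a) We have $N(\varepsilon)\le2+\dfrac{\log(\lambda_+/\lambda_-)}{\log(1+\varepsilon/\Delta)}=O(1/\varepsilon)$.*

*(b) We have $N(\varepsilon)=O(\varepsilon^{-1/2})$ if there are $\bar\lambda\in\mathbb R$ and $\rho>0$ such that*
$$V(t)\ge v+\bar\lambda t-\tfrac\rho2t^2\qquad\forall t\in\mathbb R.\tag{6}$$

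*(c) Assume (6), let $f$ be $\mu$-strongly convex and $h$ be $L$-Lipschitz, and put $\gamma=\gamma(1+\rho L^2/\mu)$. Then $\lambda_-$, $\lambda_+$ and those of the points*
$$\lambda_j=\bar\lambda+\sqrt{2\rho\varepsilon}\,\sinh(j\gamma),\qquad j\in\mathbb Z,\tag{7}$$
*that lie between them form an $\varepsilon$-certificate. Consequently,*
$$N(\varepsilon)\le3+\frac2\gamma\operatorname{arsinh}\frac{\lambda_+-\lambda_-}{\sqrt{8\rho\varepsilon}}.$$

*Proof.* (a) By (5), a bad pair has $q/p>1+\varepsilon/\Delta$. Apply Lemma 3(a) to a geometric grid.

(b) Put $B=\Delta/\lambda_-$. We claim that a bad pair in $[\lambda_-,\lambda_+]$ satisfies
$$B(q-p)>\varepsilon+\operatorname{dist}(\bar\lambda,[p,q])^2/(2\rho).$$
For $\bar\lambda\in[p,q]$ this follows from (5). Let $\bar\lambda<p$. The inequalities $\bar\lambda t_1-\rho t_1^2/2\le w(t_1)<pt_1$ show that $t^*=(\bar\lambda-p)/\rho$ lies in $[t_1,0]$. The convex function $w(t)+\varepsilon-pt$ is less than $B(q-p)$ at $t_1$ and at $0$, hence at $t^*$. By (6), its value at $t^*$ is at least $\varepsilon+(p-\bar\lambda)^2/(2\rho)$. For $\bar\lambda>q$, argue in the same way with $q$ and $t_2$.

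We may thus use the mesh $\varepsilon/B$ within distance $\sqrt\varepsilon$ of $\bar\lambda$, which takes $O(\varepsilon^{-1/2})$ points. At distances between $2^j\sqrt\varepsilon$ and $2^{j+1}\sqrt\varepsilon$ we use the mesh $4^j\varepsilon/(2\rho B)$, which takes $O(1+2^{-j}\varepsilon^{-1/2})$ points. Only $O(\log(1/\varepsilon))$ values of $j\ge0$ occur, and (b) follows.

Part (c) rests on a one-dimensional inequality, which will serve again in Section 4.

**Lemma 4.** *Let $p<q$, $t_1<0<t_2$, $m>0$ and $\rho,\varepsilon\ge0$. Let $w$ satisfy (4). Suppose that on $[t_1,t_2]$ the function $w(t)-mt^2/2$ is convex and $w(t)\ge\bar\lambda t-\rho t^2/2$. Then*
$$\frac{(q-p)^2}{8m}-\frac{(p+q-2\bar\lambda)^2}{8(m+\rho)}>\varepsilon.\tag{8}$$
*If $\rho,\varepsilon>0$ and $\gamma=\gamma(1+\rho/m)$ in (7), then $[p,q]$ is contained in no interval $[\lambda_j,\lambda_{j+1}]$.*

*Proof of Lemma 4.* Subtracting $\bar\lambda t$ from $w$, and $\bar\lambda$ from $p$ and $q$, we may take $\bar\lambda=0$. The parabola
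$$R(t)=\frac m2t^2+\frac{p+q}2t+\frac{(q-p)^2}{8m}$$
is tangent to the lines $pt$ and $qt$ and lies above both. So the convex function $w+\varepsilon-R$ is negative at $t_1$ and $t_2$, hence on $[t_1,t_2]$.

The left side of (8) is the minimum of $R(t)+\rho t^2/2$ over $\mathbb R$, attained at some $t^*$. If $t^*\in[t_1,t_2]$, this minimum exceeds $w(t^*)+\varepsilon+\rho(t^*)^2/2\ge\varepsilon$. If $t^*<t_1$, the convex function $\psi(t)=pt+\rho t^2/2$ satisfies $\psi(0)\le\varepsilon<\psi(t_1)$. Hence $\varepsilon<\psi(t^*)\le R(t^*)+\rho(t^*)^2/2$. The case $t^*>t_2$ is symmetric, and (8) is proved.

Suppose now that $[p,q]\subseteq[\lambda_j,\lambda_{j+1}]$. Then (4), and therefore (8), also hold for the pair $(\lambda_j,\lambda_{j+1})$. But $\sinh^2(\gamma/2)=m/\rho$ and $\cosh^2(\gamma/2)=(m+\rho)/\rho$. With $u=(j+\frac12)\gamma$, the left side of (8) for this pair equals $\varepsilon\cosh^2u-\varepsilon\sinh^2u=\varepsilon$, a contradiction. $\square$

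We can now prove (c). In Lemma 3(b), the inequality $h(y+td)\ge t$ forces $L\|d\|\ge1$. So Lemma 4 applies with $m=\mu/L^2$, and no consecutive pair of the proposed grid is bad. The count follows from
$$\lambda_{j+l}-\lambda_j\ge\sqrt{8\rho\varepsilon}\,\sinh(l\gamma/2)\qquad(l\ge0).\qquad\square$$

Condition (6) is the second-order stability condition familiar from augmented Lagrangians [18]. Since $V$ is bounded below, it is enough to check it near $t=0$ and then increase $\rho$.

## 4 The main result

We now show that grids of the form (7) are asymptotically optimal for almost every right-hand side. Let $X=\mathbb R^n$ and assume

$(\mathcal H')$ $\quad f$ is coercive and of class $C^2$, $\nabla^2f$ is everywhere positive definite, and (3) holds.

Let $x_0$ be the minimizer of $f$ and put $\Omega=(h(x_0),+\infty)$. By our standing assumptions, $0\in\Omega$ and $h$ is nonconstant, hence unbounded above. For each $t\in\Omega$, the pair $(f,h-t)$ satisfies the standing assumptions, and it satisfies $(\mathcal H)$ by Lemma 2. Denote its number of multipliers by $N_t(\varepsilon)$ and its nonempty compact solution set by $S(t)$. The graph of $V$ over $\Omega$ describes the Pareto front of $(f,-h)$. Put
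$$\beta(x)=\langle\nabla f(x),\nabla^2f(x)^{-1}\nabla f(x)\rangle,\qquad b(t)=\max_{x\in S(t)}\beta(x).$$

Call $t\in\Omega$ *regular* if the following two conditions hold.

- $V$ is differentiable at $t$, and for some number $V''(t)$ its one-sided derivatives satisfy $V'_\pm(s)=V'(t)+V''(t)(s-t)+o(s-t)$.
- $b(s)\to b(t)$ as $s\to t$ within some set of density one at $t$.

**Theorem 2.** *Under $(\mathcal H')$, almost every $t\in\Omega$ is regular. At a regular $t$ we have $V'(t)>0$, and the following statements hold.*

*(a) If $V''(t)<0$, then*
$$\lim_{\varepsilon\downarrow0}\frac{N_t(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\gamma(\kappa)},\qquad\text{where }\ \kappa=1-\frac{b(t)V''(t)}{V'(t)^2}.$$

*(b) If $V''(t)=0$, this limit is $0$.*

*(c) If $V''(t)>0$, then $N_t(0)<+\infty$.*

*Proof.* Regularity: let $t\in\Omega$, $x\in S(t)$ and $x^*\in\partial h(x)$. Since $x\ne x_0$, we have $\nabla f(x)\ne0$ and $h(x)=t$. The subgradient inequality gives $\|x^*\|\ge(t-h(x_0))/\|x-x_0\|>0$. The function $a=t+\langle x^*,\cdot-x\rangle$ belongs to $\mathcal A$, and $x$ minimizes $f$ on the half-space $\{a\ge t\}$. Hence $\nabla f(x)=\lambda x^*$ with $\lambda>0$. For
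$$d=\lambda\,\nabla^2f(x)^{-1}\nabla f(x)/\beta(x)$$
we get $a(x+\tau d)=t+\tau$, and therefore
$$V(t+\tau)\le f(x+\tau d)=V(t)+\lambda\tau+\frac{\lambda^2}{2\beta(x)}\tau^2+o(\tau^2).\tag{9}$$

When $t$ ranges over a compact subinterval of $\Omega$, the point $x$ stays in a compact set that avoids $x_0$, and $\lambda$ and $d$ stay bounded. So the remainder in (9) is uniform. Also, for large $C$, the function $V(t)-Ct^2$ is supported from above by a line at every point of this subinterval, and is thus concave there. It follows that $V$ is continuous and has one-sided derivatives, with $V'_+(t)\le\lambda\le V'_-(t)$. In particular, $V'(t)>0$ whenever it exists.

Lebesgue's theorem on monotone functions now gives the first regularity condition almost everywhere. By continuity of $V$, the locally bounded map $S$ has a closed graph. So $b$ is upper semicontinuous, hence measurable, hence approximately continuous almost everywhere. This is the second condition.

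From now on, the regular level is taken to be $0$. Put
$$\bar\lambda=V'(0),\qquad\rho_0=-V''(0),\qquad m_0=\bar\lambda^2/b(0).$$
Then $V(t)=\bar\lambda t-\rho_0t^2/2+o(t^2)$ and $\kappa=1+\rho_0/m_0$.

Upper bound: we first show that for each $\eta\in(0,1)$ there is $\delta>0$ with the following property. For every $\varepsilon\ge0$ and every $\varepsilon$-bad pair in $[\lambda_-,\lambda_+]$ with $q-p\le\delta$, the data of Lemma 3(b) satisfy
$$|t_1|,|t_2|\le\eta,\qquad w''\ge(1-\eta)p^2/b(0)\ \text{ on }[t_1,t_2].\tag{10}$$

The estimates below are uniform over all such $\varepsilon$ and pairs as $\delta\to0$. By Lemma 3(b), $h(y)\ge0$ and $0\le f(y)\le\delta\Delta/\lambda_-$. By compactness, $\operatorname{dist}(y,S(0))\to0$, so $\beta(y)\le b(0)+o(1)$. Convexity, (4) and $w(0)\ge0$ give $p<w'(0)<q$. With $u_i=t_id$ ($i=1,2$), we obtain
$$|t_i|=\frac{|\langle\nabla f(y),u_i\rangle|}{w'(0)}\le C\|u_i\|,\qquad f(y+u_i)-f(y)-\langle\nabla f(y),u_i\rangle\le\delta|t_i|.$$
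The left side of the last inequality is at least $c\min(\|u_i\|^2,\|u_i\|)$ with $c>0$, because $f$ is convex and $\nabla^2f$ is uniformly positive definite on compact sets. Hence $\|u_i\|$ and $|t_i|$ are $O(\delta)$. Continuity of $\nabla^2f$ and the Cauchy–Schwarz inequality now give, on $[t_1,t_2]$,
$$w''(t)\ge(1-o(1))\langle d,\nabla^2f(y)d\rangle\ge(1-o(1))\frac{w'(0)^2}{\beta(y)}.$$
This proves (10).

Fix $m\in(0,m_0)$ and $\rho\ge0$ with $\rho>\rho_0$. Choose $\eta<\min(1,\bar\lambda)$ so small that
$$V(t)\ge\bar\lambda t-\rho t^2/2\quad(|t|\le\eta),\qquad(1-\eta)(\bar\lambda-\eta)^2/b(0)\ge m.$$
Consider a bad pair in $[\lambda_-,\lambda_+]$ with $q-p\le\delta$. By (10), Lemma 4 applies with the modulus $(1-\eta)\lambda_-^2/b(0)$, and (8) gives $|p+q-2\bar\lambda|=O(\delta)$. After decreasing $\delta$ we have $p\ge\bar\lambda-\eta$, so Lemma 4 also applies with the modulus $m$.

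Fix a grid of mesh at most $\delta$ on $[\lambda_-,\lambda_+]$. If $\rho_0<0$, take $\rho=\varepsilon=0$. Then (8) forces $p<\bar\lambda<q$, so adding $\bar\lambda$ to the grid gives a $0$-certificate. This proves (c).

If $\rho_0\ge0$, add instead the points (7) that lie in $[\lambda_-,\lambda_+]$, with $\gamma=\gamma(1+\rho/m)$. By Lemma 4, no consecutive pair is $\varepsilon$-bad. Counting as in Theorem 1(c), we get
$$N(\varepsilon)\le\frac{\log(1/\varepsilon)}{\gamma(1+\rho/m)}+O(1).$$
Letting $m\uparrow m_0$ and $\rho\downarrow\rho_0$ proves (b) and the upper bound in (a).

Lower bound: let $\rho_0>0$, and let $E$ be a set of density one at $0$ along which $b(t)\to b(0)$. For small $t\in E\setminus\{0\}$, choose $x\in S(t)$ with $\beta(x)=b(t)$. Let $a_t$, $\lambda$ and $d$ be the objects used in (9). By regularity,
$$\lambda=\bar\lambda-\rho_0t+o(t),\qquad\lambda^2/\beta(x)\to m_0.$$
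Take $\nu\in\Lambda_\varepsilon(a_t)$ and $\sigma=\pm\sqrt\kappa$. At the point $x+(\sigma-1)td$, the function $a_t$ equals $\sigma t$. The inequality $\nu a_t\le f+\varepsilon$ at this point gives, by (9),
$$\begin{aligned}(\nu-\bar\lambda)\sigma t&\le\varepsilon+\Big(-\frac{\rho_0}2-\rho_0(\sigma-1)+\frac{m_0}2(\sigma-1)^2+o(1)\Big)t^2\\&=\varepsilon+\big(m_0\kappa(1-\sigma)+o(1)\big)t^2.\end{aligned}$$
Here $o(1)$ refers to $t\to0$ in $E$ and does not depend on $\varepsilon$ or $\nu$. Using both signs of $\sigma$, we find
$$\Big|\frac{\bar\lambda-\nu}{t}-m_0\kappa\Big|\le m_0\sqrt\kappa+\frac{\varepsilon}{t^2}+o(1).$$

Put $c_\pm=m_0(\kappa\pm\sqrt\kappa)\pm2\eta$, with $\eta>0$ so small that $c_->0$. For all small $t\in E$ with $t^2\ge\varepsilon/\eta$, we have shown that
$$\Lambda_\varepsilon(a_t)\subseteq\bar\lambda-t\,[c_-,c_+].$$
Fix $Q>(1+\eta)c_+/c_-$. Since $E$ has density one, it meets both intervals $\pm[Q^{-j},(1+\eta)Q^{-j}]$ for all $j$ beyond some large $j_0$, independent of $\varepsilon$. Pick one $t\in E$ in each of them, for every $j\ge j_0$ with $Q^{-2j}\ge\varepsilon/\eta$. The corresponding sets $\Lambda_\varepsilon(a_t)$ are pairwise disjoint, so
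$$N(\varepsilon)\ge\frac{\log(1/\varepsilon)}{\log Q}-O(1).$$
As $\eta\to0$, we can let $Q$ tend to $(\kappa+\sqrt\kappa)/(\kappa-\sqrt\kappa)=e^{\gamma(\kappa)}$. This completes the proof. $\square$

**Corollary 1.** *Assume $(\mathcal H')$. If $0$ is regular and $V''(0)<0$, then*
$$\lim_{K\to\infty}(v-d_K)^{1/K}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* Apply (2) and Theorem 2(a) with $\varepsilon=e^{-(\gamma(\kappa)\pm\eta)K}$, and let $\eta\to0$. $\square$

**Remark 1.** The hypotheses and the constant of Theorem 2 call for three comments.

(a) Suppose that the solution $\bar x$ is unique, that $h$ is $C^2$ near it, and that $H=\nabla^2f(\bar x)-\bar\lambda\nabla^2h(\bar x)$ is positive definite on $\nabla h(\bar x)^\perp$, where $\bar\lambda$ is the KKT multiplier. Classical sensitivity analysis [9] shows that $0$ is regular and
$$V''(0)=\min\{\langle d,Hd\rangle:\ \langle\nabla h(\bar x),d\rangle=1\}.$$
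So the exact criterion of [12] needs only finitely many multipliers if $H$ is positive definite, and infinitely many if $H$ has a negative eigenvalue.

(b) Every $\kappa>1$ occurs in every dimension. Take $f=\frac12\|x\|^2$ and $h=\varphi(\|x\|)-1$, where $\varphi(s)=s^k$ on $[0,2]$, $k>2$, and $\varphi$ is continued by its tangent line. Then $V(t)=\frac12(1+t)^{2/k}$ near $0$ and $b=2V$, so $\kappa=k-1$. For $k=5$ we get $N(\varepsilon)\sim\log_3(1/\varepsilon)$.

(c) The logarithmic law can fail on a whole interval of levels when $f$ has no curvature. Take $f(x)=x$ with domain $[0,2]$ and $h(x)=x^2-c^2$, where $0<c<2$. For the tangent $a_z$ to $h$ at $z$ near $c$, and small $\varepsilon$,
$$\Lambda_\varepsilon(a_z)=\Big[\frac{c-\varepsilon}{z^2+c^2},\ \frac{2-c+\varepsilon}{4z-z^2-c^2}\Big].$$
For $|z-c|\le\sqrt\varepsilon$ these intervals have length $O(\varepsilon)$, while their left ends sweep a length of order $\sqrt\varepsilon$. So the order $\varepsilon^{-1/2}$ of Theorem 1(b) is attained for every $c$.

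## 5 Special reverse cases

### 5.1 Semialgebraic data

For semialgebraic problems, the asymptotic form of $N$ can be found without any smoothness or regularity assumption. This covers polynomial and polyhedral data, with or without additional semialgebraic convex constraints.

**Theorem 3.** *Let $X=\mathbb R^n$, let $f$ and $h$ have semialgebraic epigraphs, and assume $(\mathcal H)$. Then $N(\varepsilon)\sim c\,\phi(\varepsilon)$, where $c>0$ and $\phi$ is one of the functions*
$$\varepsilon^{-r}\ \ (r\in\mathbb Q\cap[0,1]),\qquad\varepsilon^{-r}\log\frac1\varepsilon\ \ (r\in\mathbb Q\cap[0,1)),\qquad\log\log\frac1\varepsilon.\tag{11}$$

Besides the Tarski–Seidenberg theorem, we use three known facts.

**(F1)** *Cell decomposition and monotonicity* [5]. For small $\varepsilon>0$, finitely many given semialgebraic subsets of the $(\varepsilon,s)$-plane are unions of graphs from one finite ordered family of semialgebraic functions of $\varepsilon$, and of the bands they delimit. The family can be refined so that, on each band, given semialgebraic functions are continuous and either constant or strictly monotone in $s$.

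**(F2)** *Puiseux expansion.* A positive semialgebraic function of $\varepsilon$ is $\sim c\varepsilon^r$, with $c>0$ and $r\in\mathbb Q$.

**(F3)** *Preparation theorem* [6], going back to Parusiński and Lion–Rolin. The domain of a positive semialgebraic function $g(\varepsilon,s)$ is a finite union of semialgebraic sets, on each of which
$$g(\varepsilon,s)=A(\varepsilon)\,|s-\theta(\varepsilon)|^k\,U(\varepsilon,s),\qquad s\ne\theta(\varepsilon).\tag{12}$$
Here $k\in\mathbb Q$, the functions $A>0$ and $\theta$ are semialgebraic, and $U$ lies between two positive constants.

Given $\eta>0$, we may require $|U-1|\le\eta$ in (12). It suffices to subdivide according to the value of $U$ and to rescale $A$.

*Proof of Theorem 3.* We start from the classical greedy way of piercing intervals. For $p\in J=[\lambda_-,\lambda_+]$, let $T_\varepsilon(p)$ be the largest $q\in(p,\lambda_++1]$ such that $(p,q)$ is not $\varepsilon$-bad. A set $\Lambda_\varepsilon(a)\subset(p,q)$ is compact, so badness is an open condition on $q$. Together with (5), this shows that $T_\varepsilon(p)$ exists and that
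$$T_\varepsilon(p)-p\ge\min(1,\lambda_-\varepsilon/\Delta).$$
The map $T_\varepsilon(p)$ is nondecreasing in $p$. It is semialgebraic in $(\varepsilon,p)$ by the Tarski–Seidenberg theorem.

Let $M(\varepsilon)$ be the number of points of the orbit of $\lambda_-$ that lie in $J$. These points and $\lambda_+$ form a certificate, by Lemma 3(a). Conversely, if $T_\varepsilon(p)\le\lambda_+$, a finite certificate meets $(p,q)$ for all $q>T_\varepsilon(p)$, hence meets $(p,T_\varepsilon(p)]$. The orbit provides $M(\varepsilon)-1$ disjoint intervals of this kind. Therefore
$$|N(\varepsilon)-M(\varepsilon)|\le1.\tag{13}$$

Call a nonnegative function of $\varepsilon$ *standard* if, as $\varepsilon\downarrow0$, it is bounded or equivalent to $c\varepsilon^{-r}$, $c\varepsilon^{-r}\log(1/\varepsilon)$ or $c\log\log(1/\varepsilon)$, with $c>0$ and $r\in\mathbb Q$. Finite sums of standard functions are standard.

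**Lemma 5.** *Let $T_\varepsilon:J_\varepsilon\to\mathbb R$ be a semialgebraic family of nondecreasing maps on bounded intervals. Suppose that for each $\varepsilon>0$, the step $g(\varepsilon,s)=T_\varepsilon(s)-s$ lies between two positive constants. Then the largest number $M(\varepsilon)$ of points of an orbit in $J_\varepsilon$ is standard.*

*Proof of Lemma 5.* We omit the index $\varepsilon$. By monotonicity, $M$ is also the largest length of a chain in $J$ with $s_{i+1}\ge T(s_i)$. If $J$ is cut into $l$ intervals, possibly reduced to points, with counts $M_1,\dots,M_l$, then
$$\sum M_i-l\le M\le\sum M_i.$$
For the left inequality, concatenate the chains after deleting the last point of each.

Fix $\eta\in(0,\frac14]$. We shall find a standard function $\Phi$ such that
$$(1-2\eta)M-O(1)\le\Phi\le(1+2\eta)M+O(1).\tag{14}$$
By the preceding inequalities, it suffices to do so on each band of a finite subdivision. Where $M$ is bounded we take $\Phi=0$.

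We first reduce to the case where $g$ is nondecreasing in $s$. By (F1), we may assume that $g$ is monotone and that $T$ is continuous and either constant or strictly increasing. A constant $T$ has $M\le1$. If $T$ is strictly increasing and $g$ is decreasing, replace $T$ by $\tilde T(s)=-T^{-1}(-s)$ on $-T(J)$. The map $s\mapsto-T(s)$ turns orbits of $T$ into reversed orbits of $\tilde T$, so $M$ is unchanged. The new step satisfies $\tilde g(-T(s))=g(s)$ and is therefore increasing.

Next, by (F3) and (F1), we may assume (12) with $|U-1|\le\eta$. The variable $y=|s-\theta|$ is monotone in $s$ and ranges over an interval $(y_1,y_2)$ with semialgebraic ends. If $k\ne0$, the bounds on $g$ force $y_1>0$. Put $z=Ay^{k-1}$, so that $g=yzU$. Choose $\delta>0$ small in terms of $k$ and $\eta$, and subdivide according to whether $z\le\delta$.

The following observation is used twice. Suppose that a continuous monotone function $\Psi$ on $J$ varies by at most $1+2\eta$ on every set $[s,T(s)]\cap J$, and by at least $1-2\eta$ when $T(s)\in J$. Summing along orbits, we see that its total variation $\Phi$ lies between $(1-2\eta)(M-1)$ and $(1+2\eta)M$. So (14) holds.

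*Case 1: $k=0$ or $z\le\delta$.* If $z\le\delta$, one step changes $y$ by at most $2\delta y$. In either situation, $Ay^k$ is constant along a step up to a factor that tends to $1$ with $\delta$. So the observation applies to a primitive of $1/(Ay^k)$, and
$$\Phi=\frac1A\int_{y_1}^{y_2}y^{-k}\,dy.$$
For $k\ne1$ this function is semialgebraic. For $k=1$ it equals $A^{-1}\log(y_2/y_1)$, and by (F2) the logarithm is equivalent to $c\log(1/\varepsilon)$ or to $c\varepsilon^r$. In both cases $\Phi$ is standard.

In the remaining cases, $k\ne0$ and $z\ge\delta$. A step inside $J$ then multiplies or divides $y$ by at least $1+\delta/2$, so $M$ is bounded if $y_2/y_1$ is. We may thus assume that $y_2/y_1\to\infty$. Since $g$ is nondecreasing, (12) shows that $y$ increases with $s$ if $k>0$, and decreases if $k<0$.

*Case 2: $k=1$ and $z=A\ge\delta$.* A step sends $y$ to $y(1+AU)$. By concavity, $\log(1+AU)/\log(1+A)$ lies between $1$ and $U$. The observation applies to $\Psi=\log y/\log(1+A)$ and gives
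$$\Phi=\frac{\log(y_2/y_1)}{\log(1+A)}.$$
By (F2), this is bounded or equivalent to $c\log(1/\varepsilon)$.

*Case 3: $k\notin\{0,1\}$ and $z\ge\delta$.* On the part where $\delta\le z\le e^2$, the variable $y$ changes by a bounded factor, so this part contributes $O(1)$. We may therefore assume that $\zeta=\log z\ge2$. If $k<0$, then $g>y$, so one step crosses $\theta$ and $M\le1$.

If $k>0$, a step sends $y$ to $y(1+zU)$, and hence $\zeta$ to
$$\zeta'=k\zeta+(k-1)\log(U+1/z).$$
Thus $|\zeta'-k\zeta|\le|k-1|$. Along an orbit in $J$, induction gives $|\zeta_j-k^j\zeta_0|\le|k^j-1|$. As $\zeta_0,\zeta_j\ge2$, the ratio $\zeta_j/(k^j\zeta_0)$ lies in $[\frac12,2]$. Likewise, $\zeta$ changes by a factor of at most $2\max(k,1/k)$ on any set $[s,T(s)]\cap J$, which accounts for the last, incomplete step. Consequently,
$$M=\Phi+O(1),\qquad\Phi=\frac{\log\sup\zeta-\log\inf\zeta}{|\log k|}.$$
By (F2) applied to $\sup z$ and $\inf z$, each term of the numerator is either $O(1)$ or $\log\log(1/\varepsilon)+O(1)$. So $\Phi$ is standard.

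This proves (14) for every $\eta$. If $M$ is unbounded, each resulting $\Phi$ is equivalent to $c_\eta\phi_\eta$, where $\phi_\eta\to\infty$ is one of the model functions. Distinct model functions have distinct orders of growth, so $\phi_\eta=\phi$ does not depend on $\eta$. By (14), the upper and lower limits of $M/\phi$ are positive and finite, and their ratio is at most $(1+2\eta)/(1-2\eta)$. Letting $\eta\to0$ shows that they are equal. $\square$

We return to Theorem 3. If $N$ is bounded, then it is constant for small $\varepsilon$, being monotone and integer-valued. This is the case $\phi=1$. Otherwise (13) and Lemma 5 give the asymptotic form, and Theorem 1(a) gives the restrictions on $r$. $\square$

### 5.2 Planar problems

No function can be removed from the list (11).

**Theorem 4.** *Every function in (11) occurs in Theorem 3 for some Lipschitz semialgebraic convex functions $f,h:\mathbb R^2\to\mathbb R$.*

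*Proof.* Fix rational $k,r\in[0,1]$, with the convention $0^0=1$. For $\theta\in[0,1]$, put $a_\theta(u,y)=y+2\theta u-\theta^2$. Let $P$ be the compact set of triples $(\theta,\xi,\alpha)$ with
$$\theta,\xi\in[0,1],\qquad1+\theta\le\alpha\le1+\theta+\theta^k\xi^r,$$
and define
$$h=\max_{\theta\in[0,1]}a_\theta,\qquad f=\max\Big\{-1,\ \max_{(\theta,\xi,\alpha)\in P}\Big(\frac{a_\theta}\alpha-\xi\Big)\Big\}.$$
Both functions are convex, Lipschitz and semialgebraic. We have $f\ge\min(h/2,h)$ and $f(0)=h(0)=0$. Hence $v=0$, $\Delta=1$ and $(\mathcal H)$ holds.

An affine minorant of $h$ has gradient $(2\theta,1)$ for some $\theta\in[0,1]$. It lies below $a_\theta$, because $a_\theta$ touches $h$ at $(\theta,0)$. So $N(\varepsilon)$ is the least number of points that meet all the intervals
$$I(\theta)=\{\alpha>0:\ a_\theta/\alpha-\varepsilon\le f\},\qquad\theta\in[0,1].$$
Put $r'=\min(1,r+k/2)$. We claim that, for $0<\varepsilon\le\frac12$,
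$$I(\theta)=[1+\theta,\,1+\theta+\omega],\qquad\max(\theta^k\varepsilon^r,\varepsilon)\le\omega\le12(\theta^k\varepsilon^r+\varepsilon^{r'}).\tag{15}$$

By the definition of $f$, the interval $I(\theta)$ contains $[1+\theta,1+\theta+\theta^k\varepsilon^r]$. Averaging the minorants $a_\theta/(1+\theta)$ and $-1$ shows that it also contains $(1+\theta)/(1-\varepsilon)\ge1+\theta+\varepsilon$.

Conversely, let $\alpha\in I(\theta)$. Since $f$ is the maximum of a compact family of affine functions, each of its affine minorants lies below a finite convex combination of them. Thus
$$\frac{a_\theta}\alpha-\varepsilon\le-c_0+\sum_{i\ge1}c_i\Big(\frac{a_{\theta_i}}{\alpha_i}-\xi_i\Big),\qquad(\theta_i,\xi_i,\alpha_i)\in P,$$
with $c_i\ge0$ and $c_0+\sum_{i\ge1}c_i=1$. Put $\pi_i=\alpha c_i/\alpha_i$, so that $\alpha=\alpha c_0+\sum\pi_i\alpha_i$. Comparing gradients and constant terms gives
$$\sum\pi_i=1,\qquad\sum\pi_i\theta_i=\theta,\qquad\alpha c_0+\sum\pi_i\big((\theta_i-\theta)^2+\alpha_i\xi_i\big)\le\alpha\varepsilon.$$
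Hence $c_0\le\varepsilon$, and $\alpha\le6$ because $\alpha_i\le3$. The numbers $E_i=\max((\theta_i-\theta)^2,\xi_i)\in[0,1]$ satisfy
$$\sum\pi_iE_i\le6\varepsilon,\qquad\theta_i^k\xi_i^r\le(\theta^k+E_i^{k/2})E_i^r\le\theta^kE_i^r+E_i^{r'}.$$
By Jensen's inequality,
$$0\le\alpha-1-\theta\le6\varepsilon+\sum\pi_i\theta_i^k\xi_i^r\le6\varepsilon+6\theta^k\varepsilon^r+6\varepsilon^{r'}.$$
This proves (15). By Theorem 3, it remains only to find the order of $N$ for three choices of the parameters.

*The choice $k=0$, $0\le r\le1$.* The left ends of the intervals fill $[1,2]$, and their lengths lie between $\varepsilon^r$ and $24\varepsilon^r$. So $N\asymp\varepsilon^{-r}$.

*The choice $k=1$, $0\le r<1$.* The points $1+\varepsilon(1+\varepsilon^r)^j$, $j\ge0$, up to the first one exceeding $2$, meet all the intervals. On the other hand, $r'>r$, and $\omega\le24\theta\varepsilon^r$ for $\theta\ge\varepsilon^{r'-r}$. The values $\theta=(1+25\varepsilon^r)^{-j}$, $j\ge0$, in this range give disjoint intervals. So $N\asymp\varepsilon^{-r}\log(1/\varepsilon)$.

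*The choice $k=\frac12$, $r=0$.* Take the points $1+\varepsilon^{2^{-j}}$, $j\ge0$, up to the first one exceeding $\frac32$, together with the point $2$. They meet all the intervals, since $\omega\ge\max(\sqrt\theta,\varepsilon)$. On the other hand, for $\sqrt\varepsilon\le\theta<25^{-6}$ we have $\theta+\omega\le25\sqrt\theta<\theta^{1/3}$. The values $\theta=2^{-3^j}$ in this range give disjoint intervals. So $N\asymp\log\log(1/\varepsilon)$. $\square$

**Remark 2.** We end with the background and the scope of these results.

(a) For maps such as $s\mapsto s+s^{2l}+\varepsilon$, the power law in Lemma 5 is the familiar bottleneck estimate from the theory of intermittency (see [16], and [8] for a recent version). The terms $\varepsilon^{-r}\log(1/\varepsilon)$ of Case 1 are those known for parametric integrals [2]. The iterated logarithm comes from large steps, for which the orbit is not approximated by such an integral.

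(b) The number $N$ counts multipliers. Checking that a given set is a certificate remains a global problem, and we make no claim about its cost.

(c) With several reverse constraints, the sets $\Lambda_\varepsilon(a)$ become higher-dimensional convex sets and the greedy argument behind (13) is no longer available. We do not know the corresponding list of growth laws.
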